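# A SURROGATE PROBLEM FOR m EQUITABLE CRITERIA WITH 115 m log₂ m ADDED INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kostreva and Ogryczak showed that the equitably efficient solutions of a linear problem with $m$ uniform criteria are given by the efficient solutions of a surrogate multiple criteria linear program. Surrogates with $O(m\log m)$ added inequalities have so far required the sorting networks of Ajtai, Komlós and Szemerédi, and the best bound known to us is about $1830\,m\log_2 m$. We prove that $115\,m\log_2 m$ added inequalities suffice for every $m\ge2$. The proof is short and avoids those networks. It uses comparator circuits with directed cycles, wired by random graphs. The same bound holds for ordered weighted averaging with nonincreasing weights and for the permutahedron. We also exhibit problems with $O(m)$ constraints for which every linear surrogate, with any number of criteria, has at least $(1/3-o(1))\,m\log_2 m$ inequalities.

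**Keywords:** Multiple criteria, linear programming, equity, extended formulation, sorting.

## 1. INTRODUCTION

When the criteria of a decision problem measure the same quantity for different clients, one usually wants to treat the clients impartially and to prefer a more even distribution of outcomes. Kostreva and Ogryczak [1] refined Pareto-optimality accordingly. Their key result is that the refined solutions can be found by solving an ordinary multiple criteria linear program. This paper is concerned with the size of that program.

Consider the problem

$$\min\{Cx:\ x\in Q\},\tag{1}$$

where $C$ is an $m\times n$ matrix and $Q\subseteq R^n$ is a polyhedron. Let $I=\{1,\dots,m\}$. A preference relation on the achievement vectors $y=Cx$ is *equitable* if it is reflexive, transitive, strictly monotonic and impartial, and satisfies the principle of transfers. This principle says that $y-\varepsilon e_i+\varepsilon e_j$ is strictly preferred to $y$ whenever $0<\varepsilon<y_i-y_j$. One vector *equitably dominates* another if every such relation strictly prefers it. A point $x\in Q$ is *equitably efficient* if no $Cx'$ with $x'\in Q$ equitably dominates $Cx$.

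Let $\Theta(y)=(\theta_1(y),\dots,\theta_m(y))$ list the coordinates of $y$ in nonincreasing order. Put $\Gamma v=(v_1,\ v_1+v_2,\ \dots,\ v_1+\dots+v_m)$ and $\bar\Theta(y)=\Gamma\Theta(y)$. We write $\leqq$ for the coordinatewise order. We use two results of [1].

* $y'$ equitably dominates $y''$ iff $\bar\Theta(y')\leqq\bar\Theta(y'')$ and $\bar\Theta(y')\ne\bar\Theta(y'')$ [1, Cor. 2.1].
* A point is equitably efficient iff, for some $w_1>\dots>w_m>0$, it solves the ordered weighted averaging (OWA) problem [1, Prop. 4.6]

$$\min\Big\{\sum_{i\in I}w_i\theta_i(Cx):\ x\in Q\Big\}.\tag{2}$$

**DEFINITION 1.1:** *A linear surrogate of (1) is a multiple criteria linear program in variables $(x,u)$ whose efficient set projects onto the equitably efficient set of (1). Its size is the number of its inequality constraints.*

The surrogate of [1, Prop. 4.1] adds $m\cdot m!$ inequalities to those of $Q$. The formulation of Ogryczak and Tamir [2] for the sum of the largest outcomes reduces this to $O(m^2)$; see also [3]. Goemans [4] showed that a sorting network with $q$ comparators yields a description of the permutahedron with $2q$ inequalities, and his system also serves as a surrogate. Later versions of this construction [5, 6] likewise start from a sorting network.

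Batcher's networks [7] give $O(m\log^2m)$ inequalities. The order $m\log m$ has been reached only through the networks of Ajtai, Komlós and Szemerédi [8] and their descendants. Paterson [9] obtained depth about $6100\log_2m$, and Chvátal [10] obtained depth below $1830\log_2m$ for $m\ge2^{78}$. The latter gives $1830\,m\log_2m$ inequalities, with the smallest leading constant that we know of.

Our main result (Corollary 3.1) is a surrogate with at most

$$115\,m\log_2m$$

added inequalities, for every $m\ge2$. The order of growth is unchanged, and Section 4 shows that it cannot be improved in general. The gain is a factor of nearly 16 in the constant, together with an elementary proof.

The starting point is that a linear system does not have to be evaluated in any order, so its comparators may form directed cycles. Once cycles are allowed, a counting argument replaces the analysis of [8–10].

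Several ingredients are borrowed. The linear relaxation of a comparator is from [4]. Comparing along the edges of an expander, and passing extreme elements back up a binary tree, are ideas of [8, 9]. Comparator circuits with feedback were studied for another purpose by Mayr and Subramanian [11], and Rivest [12] showed that feedback can make monotone circuits smaller. To our knowledge, their use in linear formulations and the recursion of Section 3 are new.

Section 2 shows that every circuit which sorts, with or without cycles, gives a surrogate. Section 3 constructs a small circuit of this kind. Section 4 derives a lower bound for all surrogates from the structure of the equitably efficient set.

## 2. COMPARATOR CIRCUITS

**DEFINITION 2.1:** *A circuit consists of finitely many gates and wires. Each gate has two incoming wires $a,b$ and two outgoing wires, its max-wire $c$ and its min-wire $d$. Each wire leaves at most one gate, enters at most one gate, and does at least one of these. A wire that leaves no gate is an input, and a wire that enters no gate is an output. A state is an assignment $\xi$ of zeros and ones to the wires such that, at every gate,*

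$$\xi_c=\max(\xi_a,\xi_b),\qquad \xi_d=\min(\xi_a,\xi_b).\tag{3}$$

Directed cycles are permitted, so the inputs need not determine the state.

*Example 2.1:* Take one gate and feed its min-wire back as one of its incoming wires. If the input is $1$, the returning wire may carry $0$ or $1$, and the output is $1$ in both states. □

**PROPOSITION 2.1:** *Every assignment of zeros and ones to the inputs of a circuit extends to a state. In every state, the inputs and the outputs carry the same number of ones and the same number of zeros.*

*Proof:* Put the given values on the inputs and zeros elsewhere. Repeatedly recompute the outgoing wires of all gates by (3). This operation is monotone, and its first application decreases no value. Hence the assignments form a nondecreasing sequence, which stops at a state.

In a state, $\xi_a+\xi_b=\xi_c+\xi_d$ at every gate. When these equations are added, the wires that are neither inputs nor outputs cancel. This proves the claim for ones. The same argument applies to $1-\xi$. □

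We call the second assertion *conservation*.

**DEFINITION 2.2:** *An $m$-sorter is a circuit with $m$ inputs and $m$ numbered outputs such that, in every state, the output values are nonincreasing.*

Ordinary sorting networks are the sorters without cycles. Given an $m$-sorter with $q$ gates, introduce a real variable $u_e$ for each of its $m+2q$ wires, and impose at every gate

$$u_c+u_d=u_a+u_b,\qquad u_c\ge u_a,\qquad u_c\ge u_b.\tag{4}$$

Let $y(u)\in R^m$ and $v(u)\in R^m$ be the parts of $u$ on the inputs and on the outputs.

**PROPOSITION 2.2:** *For any $m$-sorter the following hold.*

*(i) Every solution $u$ of (4) satisfies $\bar\Theta(y(u))\leqq\Gamma v(u)$, with equality in the last coordinate.*

*(ii) For every $y\in R^m$ there is a solution $u$ of (4) with $y(u)=y$ and $v(u)=\Theta(y)$.*

*Proof:* For $T\subseteq I$, choose a state $\xi^T$ whose inputs form the indicator vector $1_T$. By conservation and Definition 2.2, its outputs are $|T|$ ones followed by zeros.

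(i) Write $\xi=\xi^T$. At every gate,

$$\xi_au_a+\xi_bu_b\le\xi_cu_c+\xi_du_d.\tag{5}$$

Indeed, this is trivial if $\xi_a=\xi_b=0$. It follows from the equation in (4) if $\xi_a=\xi_b=1$, and it is one of the inequalities in (4) if $\xi_a\ne\xi_b$. Add (5) over all gates. The internal wires cancel, and we obtain

$$\sum_{i\in T}y_i(u)\le\sum_{j=1}^{|T|}v_j(u).$$

Maximizing over the sets $T$ of each size gives the stated inequality. For $T=I$ equality holds, as one sees by adding the equations in (4).

(ii) Let $T_k$ be the index set of $k$ largest coordinates of $y$, with ties broken in a fixed way. Put

$$u=\theta_m(y)\,\mathbf 1+\sum_{k=1}^{m-1}\big(\theta_k(y)-\theta_{k+1}(y)\big)\,\xi^{T_k}.$$

The system (4) is homogeneous, and it is satisfied by every constant vector and by every state. The coefficients in the sum are nonnegative, so $u$ satisfies (4). The sum telescopes to $y$ on the inputs and to $\Theta(y)$ on the outputs. □

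Note that the states $\xi^T$ are chosen independently of each other. No uniqueness is needed. Now consider the linear problem with $m$ criteria

$$\min\{\Gamma v(u):\ x\in Q,\ \ y(u)=Cx,\ \ u\text{ satisfies (4)}\}.\tag{6}$$

**COROLLARY 2.1:** *A feasible solution $(x,u)$ of (6) is efficient iff $x$ is equitably efficient and $v(u)=\Theta(Cx)$. In particular, (6) is a linear surrogate of (1).*

*Proof:* By Proposition 2.2, every feasible $(x,u)$ has criterion vector $\geqq\bar\Theta(Cx)$, and for every $x\in Q$ some $u$ attains $\bar\Theta(Cx)$. Hence $(x,u)$ is efficient iff $\Gamma v(u)=\bar\Theta(Cx)$ and no $x'\in Q$ has $\bar\Theta(Cx')\leqq\bar\Theta(Cx)$ with $\bar\Theta(Cx')\ne\bar\Theta(Cx)$. The second condition is equitable efficiency. The first is $v(u)=\Theta(Cx)$, since $\Gamma$ is invertible. □

## 3. CONSTRUCTION OF THE SURROGATE

It remains to build a sorter with few gates. We use ordinary sorting networks only on a bounded number of inputs. For them we need Batcher's bound [7]: if $2\le p\le2^k$, there is a sorting network on $p$ inputs of depth at most $k(k+1)/2$, and hence with at most $pk(k+1)/4$ gates.

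The other component is the following. Take a bipartite multigraph without isolated vertices, and call one side *upper* and the other *lower*. Give each vertex a line running from an input to an output. For each edge in turn, place a gate on the two corresponding lines, with the max-wire continuing the upper line and the min-wire continuing the lower line. We call this circuit the *exchanger* of the graph.

In any state, values never decrease along an upper line and never increase along a lower line. Just after the gate of an edge, the value on its upper line is at least the value on its lower line. Therefore

$$\text{no edge joins an upper output carrying }0\text{ to a lower output carrying }1.\tag{7}$$

This is the argument used for halvers in [8, 9]. We need two graphs, which a standard union bound supplies.

**PROPOSITION 3.1:** *Let $s\ge2^{19}$ be a multiple of $12$. There are bipartite multigraphs $G$ and $H$ without isolated vertices such that:*

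*(i) $G$ has two sides of $2s$ vertices each and $54s$ edges. Any $s/3$ vertices of one side and any $s/3$ vertices of the other are joined by at least one edge.*

*(ii) $H$ has sides of $s/2$ and $2s$ vertices and $30s$ edges. Any $s/12$ vertices of the small side and any $5s/12$ vertices of the large side are joined by at least one edge.*

*Proof:* Put $N=2s$ and $\eta(p)=-p\ln p-(1-p)\ln(1-p)$. We use the standard estimate

$$\frac{e^{M\eta(j/M)}}{M+1}\le\binom Mj\le e^{M\eta(j/M)}.$$

Consider a uniformly random perfect matching between two sets of $N$ points. Fix $\alpha N$ points on one side and $N/6$ on the other. The probability that no edge joins them is

$$\binom{(1-\alpha)N}{N/6}\Big/\binom N{N/6}\le(N+1)e^{-N\kappa(\alpha)},\qquad \kappa(\alpha)=\eta\big(\tfrac16\big)-(1-\alpha)\,\eta\Big(\frac1{6(1-\alpha)}\Big).$$

The values needed are

$$\eta(\tfrac16)=0.45056\ldots,\quad\eta(\tfrac15)=0.50040\ldots,\quad\eta(\tfrac4{19})=0.51465\ldots,\quad\eta(\tfrac5{24})<0.5118.$$

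They give $\kappa(1/6)>0.0335$ and $\kappa(5/24)>0.0431$.

Let $G$ be the union of 27 independent random perfect matchings. There are $\binom N{N/6}^2$ pairs of sets to consider, so (i) fails with probability at most

$$(N+1)^{27}\exp\big(N(2\cdot0.4506-27\cdot0.0335)\big)\le(N+1)^{27}e^{-0.003N}.$$

For $H$, replace each of the $N/4$ vertices of the small side by four copies. Take 15 independent random perfect matchings between the copies and the large side, and then merge the copies again. A set of $s/12=N/24$ small-side vertices has $N/6$ copies. There are $\binom N{5N/24}\binom{N/4}{N/24}$ pairs of sets to consider, so (ii) fails with probability at most

$$(N+1)^{15}\exp\big(N(0.5118+0.4506/4-15\cdot0.0431)\big)\le(N+1)^{15}e^{-0.02N}.$$

For $N\ge2^{20}$ we have $27\ln(N+1)\le0.001N$. Thus each failure probability is at most $e^{-0.002N}<1$. □

The recursion works with circuits that have twice as many wires as they sort. For a set $W$ of wires and a given state, let $n_0(W)$ and $n_1(W)$ be the numbers of zeros and ones on $W$.

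**DEFINITION 3.1:** *Let $s$ be a positive multiple of $12$. A block of order $s$ is a circuit with $2s$ inputs and $2s$ outputs. The outputs consist of $s$ numbered terminals, a set $U$ of $s/2$ upper returns, and a set $D$ of $s/2$ lower returns. In every state, the terminal values $t_1,\dots,t_s$ must satisfy:*

*(a) $t_1\ge t_2\ge\dots\ge t_s$;*

*(b) if $t_1=1$, then $n_0(U)\le s/12$;*

*(c) if $t_s=0$, then $n_1(D)\le s/12$.*

A sorting network on $2s$ inputs is a block of order $s$. Its first $s/2$ outputs form $U$, the next $s$ are the terminals, and the last $s/2$ form $D$.

Conditions (b) and (c) turn the value of one terminal into a statement about a constant fraction of the wires. This is why graphs that connect only large sets can guarantee exact sorting.

**PROPOSITION 3.2:** *Let $s\ge2^{19}$ be a multiple of $12$. If there is a block of order $s$ with $q$ gates, then there is a block of order $2s$ with $2q+114s$ gates.*

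*Proof:* Take two copies $B'$ and $B''$ of the given block. Denote their terminal values by $t',t''$, their upper returns by $U',U''$, and their lower returns by $D',D''$. Add three exchangers, connected as in the table.

| Exchanger | Graph | Upper inputs | Lower inputs | Upper outputs | Lower outputs |
|---|---|---|---|---|---|
| $E_0$ | $G$ | $2s$ new inputs | $2s$ new inputs | $X'$ | $X''$ |
| $E_1$ | $H$ | $U''$ | $X'$ | $\hat U$ | $Y'$ |
| $E_2$ | $H$ | $X''$ | $D'$ | $Y''$ | $\hat D$ |

The sets $X',X'',Y',Y''$ have $2s$ wires each, and $\hat U,\hat D$ have $s/2$ wires each. Use $Y'$ as the inputs of $B'$ and $Y''$ as the inputs of $B''$. This closes directed cycles through $B'$, $E_2$, $B''$ and $E_1$.

The new circuit has $4s$ inputs and $2q+54s+2\cdot30s$ gates. Its terminals are those of $B'$ followed by those of $B''$. Its returns are

$$U=U'\cup\hat U,\qquad D=D''\cup\hat D.$$

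Fix a state. It restricts to a state of each of the five components. By conservation in $B'$ and in $B''$,

$$n_1(Y')\ge n_1(U'),\quad n_0(Y')\ge n_0(D'),\quad n_1(Y'')\ge n_1(U''),\quad n_0(Y'')\ge n_0(D'').\tag{8}$$

*Condition (b).* Let $t'_1=1$. Then $n_0(U')\le s/12$, so $n_1(U')\ge5s/12$. By (8), $n_1(Y')\ge5s/12$. Property (7) for $E_1$ and Proposition 3.1(ii) give $n_0(\hat U)<s/12$. Hence $n_0(U)\le2s/12$.

*Condition (c).* Let $t''_s=0$. Then $n_1(D'')\le s/12$, so $n_0(D'')\ge5s/12$. By (8), $n_0(Y'')\ge5s/12$. Property (7) for $E_2$ and Proposition 3.1(ii) give $n_1(\hat D)<s/12$. Hence $n_1(D)\le2s/12$.

*Condition (a).* Both $t'$ and $t''$ are nonincreasing, so we only have to exclude the case $t'_s=0$, $t''_1=1$. In that case $n_1(D')\le s/12$ and $n_0(U'')\le s/12$. By (8),

$$n_0(Y')\ge5s/12,\qquad n_1(Y'')\ge5s/12.$$

Conservation in $E_1$ and in $E_2$ then gives

$$n_0(X')\ge n_0(Y')-n_0(U'')\ge s/3,\qquad n_1(X'')\ge n_1(Y'')-n_1(D')\ge s/3.$$

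By Proposition 3.1(i), an edge of $G$ joins a zero of $X'$ to a one of $X''$. This contradicts (7) for $E_0$. □

**PROPOSITION 3.3:** *For every $m\ge2$ there is an $m$-sorter with at most $57.5\,m\log_2m$ gates.*

*Proof:* If $m\le2^{20}$, use Batcher's network with $k=\lceil\log_2m\rceil\le\min\{20,\,2\log_2m\}$. It has at most $10.5\,m\log_2m$ gates.

Otherwise, choose the integer $\ell\ge1$ with $2^{19}<m/2^\ell\le2^{20}$. Let $s_0$ be the least multiple of 12 with $s_0\ge m/2^\ell$, and put $s=2^\ell s_0$. Then

$$m\le s\le(1+12\cdot2^{-19})\,m,\qquad \ell<\log_2m-19.$$

Since $2s_0\le2^{22}$, Batcher's network gives a block of order $s_0$ with at most $253s_0$ gates. Each application of Proposition 3.2 doubles the order and adds 57 to the number of gates per terminal. After $\ell$ applications we have a block of order $s$ whose number of gates is at most

$$(253+57\ell)\,s\le57\,s\log_2m\le57.5\,m\log_2m.$$

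Keep $m$ of its inputs and its first $m$ terminals. Join the other $2s-m$ outputs to the other $2s-m$ inputs by any bijection. Every state of the resulting circuit is a state of the block. By condition (a), the circuit is an $m$-sorter. □

Combining Proposition 3.3 with Corollary 2.1, we obtain the main result.

**COROLLARY 3.1:** *For every $m\ge2$ there is a system (4), depending only on $m$ and having coefficients $0,\pm1$, with*

* *at most $115\,m\log_2m$ inequalities,*
* *at most $57.5\,m\log_2m$ equations,*
* *at most $m+115\,m\log_2m$ variables,*

*such that, for every $C$ and $Q$, problem (6) is a linear surrogate of (1). Its efficient solutions are exactly the feasible pairs $(x,u)$ with $x$ equitably efficient and $v(u)=\Theta(Cx)$.*

The system can be generated by sampling. One pair of graphs is needed for each of the $\ell$ steps, and $N$ doubles from step to step. By the proof of Proposition 3.1, the probability that any of the graphs fails is below $e^{-2000}$.

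The same system serves for generating individual solutions.

**COROLLARY 3.2:** *Let $m\ge2$ and $w_1\ge\dots\ge w_m$. The OWA problem (2) is equivalent to minimizing $\sum_iw_iv_i(u)$ under the constraints of (6). It is therefore a linear program with at most $115\,m\log_2m$ inequalities besides those of $Q$.*

*Proof:* We have

$$\sum_iw_iv_i=\sum_{k<m}(w_k-w_{k+1})(\Gamma v)_k+w_m(\Gamma v)_m.$$

By Proposition 2.2, the minimum of this expression over $u$, for fixed $x$, is $\sum_iw_i\theta_i(Cx)$. □

**COROLLARY 3.3:** *For $m\ge2$ and any $w\in R^m$, the convex hull of all permutations of $w$ is a projection of a polyhedron with at most $115\,m\log_2m$ inequalities.*

*Proof:* Add the equations $v(u)=\Theta(w)$ to (4) and project onto $y(u)$. The projection is convex, and by Proposition 2.2(ii) it contains every permutation of $w$. By Proposition 2.2(i), each of its points satisfies $\bar\Theta(y)\leqq\bar\Theta(w)$ with equality in the last coordinate. By Rado's theorem [13], these conditions describe the convex hull of the permutations of $w$. □

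## 4. STRUCTURE OF THE EQUITABLY EFFICIENT SET AND A LOWER BOUND

By counting faces, Goemans [4] showed that every linear description of the permutahedron needs at least $\log_2m!$ inequalities. Hence the bound of Corollary 3.3 is optimal within a factor $115+o(1)$.

That argument does not settle the size of surrogates. A surrogate may be tailored to $C$ and $Q$, may have any number of criteria, and need not represent $\bar\Theta$ at all. To cover this generality we count the convex pieces of the equitably efficient set itself. The example is suggested by the comonotonicity of efficient risk allocations [14].

*Example 4.1:* Let $m\ge3$ and $k=\lfloor m/3\rfloor$. The decision variables are $a,b\in[0,1]^k$, and we put $a_i=b_i=0$ for $i>k$. The outcomes are

$$y_i=a_i,\qquad y_{k+i}=2+\frac{b_i}2\qquad(1\le i\le k),$$

$$y_{2k+i}=3+i-\frac{a_i+b_i}{2^{i+1}}\qquad(1\le i\le m-2k).$$

One more variable, fixed to 1 by an equation, makes the criteria linear. The feasible set has $4k$ inequalities. □

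**PROPOSITION 4.1:** *In Example 4.1:*

*(i) if the entries of $a$ are distinct, the entries of $b$ are distinct, and both are ordered in the same way, then $(a,b)$ is equitably efficient;*

*(ii) if $(a_i-a_j)(b_i-b_j)<0$ for some $i,j\le k$, then $(a,b)$ is not equitably efficient.*

*Proof:* (i) Let $y^0$ be the achievement vector of $(a,b)$. Put $\rho_i=1+a_i/2$ for $1\le i\le m-2k$, and define fixed positive weights

$$\omega_i=\rho_i,\quad\omega_{k+i}=2\rho_i\quad(i\le k),\qquad\omega_{2k+i}=2^{i+1}\rho_i\quad(i\le m-2k).$$

All decision variables cancel in $\omega\cdot y$, so this product is constant over the attainable vectors $y$.

The vectors $\omega$ and $y^0$ have distinct entries and are ordered in the same way. Inside each of the first two groups, this is the hypothesis. Moreover, in both vectors the first group lies below the second, the second lies below the third, and the third increases with $i$.

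Thus $w=\Theta(\omega)$ is strictly decreasing and positive. By the rearrangement inequality, every attainable $y$ satisfies

$$\sum_jw_j\theta_j(y)\ge\omega\cdot y=\omega\cdot y^0=\sum_jw_j\theta_j(y^0).$$

So $(a,b)$ solves (2) and is equitably efficient.

(ii) We may assume $a_i>a_j$ and $b_i<b_j$. For small $\varepsilon>0$, decrease $a_i$ and $b_j$ by $\varepsilon$, and increase $a_j$ and $b_i$ by $\varepsilon$. The new point is feasible, and the third group of outcomes is unchanged. Each of the first two groups undergoes a transfer from a larger outcome to a smaller one. Hence the new achievement vector equitably dominates the old one. □

**PROPOSITION 4.2:** *Every linear surrogate of Example 4.1 has size at least $\log_2k!$.*

*Proof:* For each permutation $\tau$ of $\{1,\dots,k\}$, put $a^\tau_i=\tau(i)/k$ and $b^\tau=c_\tau a^\tau$, where the numbers $c_\tau\in(0,1]$ are distinct. By Proposition 4.1(i), the $k!$ points $p^\tau=(a^\tau,b^\tau)$ are equitably efficient.

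Let $\sigma\ne\tau$. Choose $i,j$ such that $\alpha=a^\tau_i-a^\tau_j$ and $\beta=a^\sigma_j-a^\sigma_i$ are both positive. At the point $(1-\lambda)p^\tau+\lambda p^\sigma$,

$$a_i-a_j=(1-\lambda)\alpha-\lambda\beta,\qquad b_i-b_j=(1-\lambda)c_\tau\alpha-\lambda c_\sigma\beta.$$

Both expressions pass from positive to negative as $\lambda$ goes from 0 to 1. They do so at different values of $\lambda$, since $c_\tau\ne c_\sigma$, and between these values they have opposite signs. By Proposition 4.1(ii), no convex subset of the equitably efficient set contains both $p^\tau$ and $p^\sigma$.

The efficient set of a multiple criteria linear program is the union of the optimal sets of its positively weighted sums [15]. It is therefore a union of faces of the feasible polyhedron. For a surrogate, each of these faces projects onto a convex subset of the equitably efficient set, and the projections cover that set. So at least $k!$ faces are needed. A polyhedron with $r$ inequalities has at most $2^r$ nonempty faces. □

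**COROLLARY 4.1:** *Let $m\ge3$. Every problem (1) with $r$ inequalities has a linear surrogate of size at most $r+115\,m\log_2m$. Some problem with $r\le4m/3$ has no linear surrogate of size less than*

$$\log_2\big(\lfloor m/3\rfloor!\big)=\big(\tfrac13-o(1)\big)\,m\log_2m.$$

## 5. CONCLUSIONS

The surrogate problem for $m$ equitable criteria can be written with at most $115\,m\log_2m$ added inequalities. In the worst case, no linear surrogate achieves a smaller order of growth. The upper bound uses only conservation of zeros and ones, two random graphs and one doubling step, and it applies equally to OWA problems with nonincreasing weights and to the permutahedron.

The result has three limitations. Our circuits have cycles, so they give no new bound for ordinary sorting networks. The graphs are obtained by sampling. Finally, the improvement is theoretical: our bound falls below the size given by Batcher's odd-even networks only for $m$ beyond roughly $2^{230}$, whereas the bound derived from [10] does so beyond roughly $2^{3600}$. The optimal constant remains open, as does the existence of a surrogate of order $m\log m$ that is competitive at practical sizes.
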